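\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\QED}{\begin{flushright}\textbf{[Q.E.D.]}\end{flushright}}

\title{Any sparsity curve is possible in the Forward Forward algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The forward-forward algorithm \citep{hinton} often produces sparse activations \citep{tosato}. \citet{yang} found an inequality that decides whether one update makes an activation sparser. We show how little can be concluded about a whole training run under the same assumptions.
Theorem \ref{t1}: At initialization the inequality has a closed form, and the sparsity changes of an image sum to zero over its possible labels.
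Theorem \ref{t2}: After initialization, sparsity can do anything. For any prescribed curve there is a balanced, labelled dataset of non-negative images on which every positive and negative sample follows that curve to any accuracy, while almost all images are classified correctly.
Theorem \ref{t3}: The best sparsity guarantee valid for all batches of size $N$ is $\Theta(1/N)$, however long the training lasts.
\end{abstract}

\section{Definition}

\subsection{Linear layer}
Write $\sigma(z)=\max(z,0)$. A layer with $n$ neurons and weights $W$ maps an input $x$ to $h(x)=\sigma(Wx)\in\R^n$. The mask $m(x)\in\{0,1\}^n$ marks the positive entries of $h(x)$.

\subsection{Goodness and sparsity}
The goodness of $x$ is $\|h(x)\|_2^2$. Its sparsity \citep{hoyer} is
\[
S(x)=\frac{\sqrt n-\|h(x)\|_1/\|h(x)\|_2}{\sqrt n-1}.
\]
This is $0$ for a constant activation vector and $1$ when a single neuron is active.

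\subsection{Forward forward algorithm}
Given positive samples $x_{+1},\dots,x_{+N}$ and negative samples $x_{-1},\dots,x_{-N}$, we run gradient descent with learning rate $\eta$ on the loss of \citet{yang},
\[
L=\sum_k\|h(x_{-k})\|_2^2-\sum_k\|h(x_{+k})\|_2^2 .
\]
Every update uses the whole batch. The \emph{time} after $i$ updates is $t=2\eta i$.

The data are \emph{labelled} if they are built as in \citet{hinton}. An image $u$ with label $c$ is the input $(u,\lambda e_c)$, where $\lambda>0$ is fixed and $e_c$ is a one-hot vector. The sample $x_{+k}$ is the $k$th image with its true label, and $x_{-k}$ is the same image with a wrong label. The two differ in two pixels. An image is \emph{classified correctly} if its true label gives strictly the largest goodness.

\subsection{The one-step test}
For an input $x$ with activation $h$ and mask $m$, put
\[
A_\pm=\sum_k\|h(x_{\pm k})\odot m\|_1\,(x_{\pm k}\cdot x),\qquad
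B_\pm=\sum_k\frac{h(x_{\pm k})\cdot h}{\|h\|_2}\,(x_{\pm k}\cdot x),
\]
and define the \emph{score}
\[
D(x)=\frac{\|h\|_1(B_+-B_-)-\|h\|_2(A_+-A_-)}{(\sqrt n-1)\,\|h\|_2^2}.
\]
The condition in Theorem 2 of \citet{yang} is $D(x)>0$. When it holds, we say that $x$ \emph{passes the test}. Theorem 1 of that paper treats the case with no positive samples. We write $S_t$ and $D_t$ for the values at time $t$.

\section{Results}

\textbf{Assumptions:}
\begin{enumerate}[nosep]
\item The data are fixed unit vectors, and the width $n\to\infty$.
\item The learning rate tends to $0$ with $n$, for example $\eta=\mathcal O(1/n)$.
\item The initial weights are independent $\mathcal N(0,2/n)$ variables.
\end{enumerate}
\medskip

This is the setting of \citet{yang}. We begin with the first update, where general laws do exist.

\begin{theorem}\label{t1}
Let
\[
\mathcal K(\rho)=\frac{\rho}{\sqrt\pi}\left(\frac12-\frac{\sqrt{1-\rho^2}+\rho\arcsin\rho}{\pi}\right),
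\]
which is positive for $0<\rho<1$. For every unit vector $x$, in probability,
\[
S_0(x)\to S_*:=1-\frac1{\sqrt\pi},\qquad
D_0(x)\to D_*(x):=\sum_k\mathcal K(x_{-k}\cdot x)-\sum_k\mathcal K(x_{+k}\cdot x).
\]
For labelled data, every image $u$ satisfies $\sum_cD_*(u,\lambda e_c)=0$.
\end{theorem}

With two classes this gives $D_*(x_{+k})=-D_*(x_{-k})$, so at most half of all samples have a positive limiting score. The main theorem shows that no such restriction survives for any positive length of time.

\begin{theorem}\label{t2}
Let $0<\varepsilon<T$, and let $g_1,\dots,g_K:[0,T]\to(0,1)$ be any $C^1$ functions with $g_r(0)=S_*$. There is a labelled dataset with non-negative pixels and two classes of equal size, whose images are divided into $K$ groups of relative size within $\varepsilon$ of $1/K$, such that the following holds with probability tending to $1$.

At every update within $[0,T]$, and for every positive or negative sample $x$ whose image is in group $r$:
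\begin{enumerate}[label=(\alph*),nosep]
\item $|S_t(x)-g_r(t)|\le\varepsilon$.
\item If $t\ge\varepsilon$, both $D_t(x)$ and $\big(S_{t+2\eta}(x)-S_t(x)\big)/(2\eta)$ are within $\varepsilon$ of $g_r'(t)$.
\item If $t\ge\varepsilon$, at least a fraction $1-\varepsilon$ of the images is classified correctly.
\end{enumerate}
\end{theorem}

By Theorem \ref{t1}, the condition $g_r(0)=S_*$ is necessary, and (b) cannot be extended to $t=0$.

Already for $K=1$, all samples can swing together between sparsity $0.99$ and $0.01$ any number of times. They can also all pass the test on $99\%$ of the updates and finish with sparsity below $0.01$. Using several groups, we can prescribe the proportion of samples that pass.

\begin{corollary}\label{cor}
Let $f:[0,T]\to[0,1]$ be continuous and $0<\varepsilon<T$. There is a labelled dataset as above such that, with probability tending to $1$, at every update within $[\varepsilon,T]$ the fraction of samples that pass the test and the fraction that become sparser are both within $\varepsilon$ of $f(t)$. This holds separately for the positive and for the negative samples.
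\end{corollary}

Theorem \ref{t2} concerns a finite time interval, so one might still hope that sparsity always appears eventually. For general batches it does not.

\begin{theorem}\label{t3}
Let $N\ge1$.
\begin{enumerate}[label=(\alph*),nosep]
\item For any $N$ positive and $N$ negative samples, any sample $x$ and any fixed time $t$, the sparsity $S_t(x)$ converges in probability to a limit that is at least $1/(8N+2)$.
\item There are $N$ positive and $N$ negative samples with non-negative pixels, and a time $t_0$, such that with probability tending to $1$ we have $S_t(x)\le1.1/N$ for every sample $x$ and all $t\ge t_0$.
\end{enumerate}
\end{theorem}

\section{Discussion}

The results bear on the questions raised by \citet{yang} as follows.
\begin{itemize}
\item That paper asks why most samples pass the test, and whether the test simplifies when negative samples differ from positive ones in two pixels. At initialization it does simplify, to a zero-sum law. Later, the two-pixel structure does not constrain the sparsity curve, even together with non-negative pixels, balanced classes and high training accuracy. An explanation within this model must use further properties of the data.
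\item The effect is not peculiar to Hoyer's measure. In our construction, training adds a freely chosen bias to the pre-activations, so the fraction of active neurons can be prescribed instead.
\end{itemize}

The closest earlier work is the following.
\begin{itemize}
\item The theorems of \citet{yang} concern one update, and the findings of \citet{tosato} are empirical. \citet{wu} analyse the local convergence of forward-forward training and the collapse of representations with depth. We know of no earlier description of the possible sparsity curves.
\item The form of Theorem \ref{t2} follows the prescribed convergence curves of \citet{gps} and the prescribed generalization curves of \citet{chen}. The universality results of \citet{abbe} and \citet{welper} design the network or its initialization. Here only the data are designed.
\item The Gaussian integrals in Theorem \ref{t1} are of the kind computed by \citet{cho}. Lemma \ref{approx} is a variant of the density arguments of \citet{cybenko} and \citet{leshno}. The cone estimate and the separation of fast and slow variables are standard tools for differential equations.
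\end{itemize}

Several questions remain open.
\begin{itemize}
\item The datasets in Theorem \ref{t2} are large, with faint label pixels and small classification margins. We give no bound on their size.
\item The example in Theorem \ref{t3}(b) is not a two-class labelled dataset. We do not determine the limit $t\to\infty$ for such data.
\item We do not treat minibatch noise or Hinton's logistic loss.
\end{itemize}

\section{Proof}

\textbf{Reduction to one neuron}

Multiply $W$ by $\sqrt{n/2}$, which changes neither $S$ nor $D$. The rows then start as independent standard Gaussian vectors. Each row $w$ evolves on its own by
\begin{equation}\label{euler}
w\leftarrow w+2\eta X(w),\qquad X(w)=\sum_k\big[\sigma(w\cdot x_{+k})x_{+k}-\sigma(w\cdot x_{-k})x_{-k}\big].
\end{equation}
Let $z=w\cdot x$ and $d=X(w)\cdot x$, and let $\av{\cdot}$ be the average over neurons. Substituting in the definitions gives
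\begin{equation}\label{SD}
S=\frac{\sqrt n}{\sqrt n-1}\left(1-\frac{\av{\sigma(z)}}{\av{\sigma(z)^2}^{1/2}}\right),\qquad
D=\frac{\sqrt n}{\sqrt n-1}\left(\frac{\av{\sigma(z)}\av{\sigma(z)d}}{\av{\sigma(z)^2}^{3/2}}-\frac{\av{1_{z>0}\,d}}{\av{\sigma(z)^2}^{1/2}}\right).
\end{equation}
Thus $D$ is the derivative of $S$ when the pre-activations $z$ move with velocities $d$, except at the moments when one of them crosses zero.

\medskip\noindent\textbf{The wide limit}

Fix the data and $T$. Let $w_t$ solve $\dot w=X(w)$ from a standard Gaussian $w_0$, and put $z_t=w_t\cdot x$. Let $\hat z_t$ be the linear interpolation of the pre-activations produced by \eqref{euler}, and let $\hat d_t$ be its right derivative.

The field $X$ is globally Lipschitz and $X(0)=0$. Hence $z_t$ and $\dot z_t$ are bounded and Lipschitz on $[0,T]$ with constants $C|w_0|$, and the error bound for Euler's method gives
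\[
|\hat z_t-z_t|+|\hat d_t-\dot z_t|\le C\eta|w_0|.
\]
The law of large numbers on a fine grid of times now gives the following.
\begin{itemize}
\item[(W)] For any smooth function $b(t)$, the neuron averages of $\sigma(\hat z_t)$, $\sigma(\hat z_t)^2$, $(\hat z_t-z_0-b(t))^2$ and $(\hat d_t-\dot b(t))^2$ converge in probability, uniformly on $[0,T]$, to the corresponding expectations for $z_t$ and $\dot z_t$.
\end{itemize}

\subsection{Proof of Theorem \ref{t1}}

For standard Gaussians $z,z'$ with correlation $\rho$, we have $\E\sigma(z)=1/\sqrt{2\pi}$, $\E\sigma(z)^2=1/2$, and
\[
\E[1_{z>0}\,\sigma(z')]=\frac{1+\rho}{2\sqrt{2\pi}},\qquad
\E[\sigma(z)\sigma(z')]=\frac{\sqrt{1-\rho^2}+\rho(\pi/2+\arcsin\rho)}{2\pi}.
\]
Apply the law of large numbers in \eqref{SD}. This gives $S_0\to S_*$. A positive sample with cosine $\rho$ to $x$ contributes $\rho\,\sigma(z')$ to $d$. Its contribution to the limit of $D_0$ is therefore
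\[
\frac{\rho}{\sqrt\pi}\left(\frac{\sqrt{1-\rho^2}+\rho(\pi/2+\arcsin\rho)}{\pi}-\frac{1+\rho}2\right)=-\mathcal K(\rho).
\]
A negative sample contributes $+\mathcal K(\rho)$. The bracket in the definition of $\mathcal K$ vanishes at $1$ and has derivative $-\arcsin(\rho)/\pi$, so $\mathcal K>0$ on $(0,1)$.

Finally, consider a sample $(u',\lambda e_{c'})$. The sum $\sum_c\mathcal K(u\cdot u'+\lambda^21_{c=c'})$ does not depend on $c'$. Hence the contributions of $x_{+k}$ and $x_{-k}$ to $\sum_cD_*(u,\lambda e_c)$ cancel for each $k$.
\QED

\subsection{Proof of Theorem \ref{t2}}

We will make training add an almost deterministic bias $\beta_r(t)$ to the pre-activations of group $r$. Each image receives a private pixel. The Gaussian weights on these pixels barely move, and they smooth the ReLU into an analytic function. Analyticity lets images with almost equal biases generate a potential of our choice. In this potential the neurons quickly split into two mirror-image populations, which is what classifies the images. Both populations then follow the prescribed bias.

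\medskip\noindent\textbf{From sparsity to bias:}

For a standard Gaussian $\xi$ with distribution function $\Phi$, put
\[
\psi(b)=\E\sigma(b+\xi),\qquad \psi_2(b)=\E\sigma(b+\xi)^2,\qquad \Sigma=1-\psi/\sqrt{\psi_2}.
\]
Since $\psi'=\Phi$ and $\psi_2'=2\psi$, the strict Cauchy--Schwarz inequality $\psi^2<\Phi\psi_2$ gives
\begin{equation}\label{Sigma}
\Sigma'=\psi^2\psi_2^{-3/2}-\Phi\,\psi_2^{-1/2}<0 .
\end{equation}
It also gives $\Sigma(-\infty)=1$, and clearly $\Sigma(+\infty)=0$. So $\Sigma:\R\to(0,1)$ is a diffeomorphism, with $\Sigma(0)=S_*$.

We may change $g_r$ by at most $\varepsilon/2$ on $[0,T]$, and $g_r'$ by at most $\varepsilon/2$ on $[\varepsilon,T]$, so that $g_r$ is smooth and equals $S_*$ near $0$. Set $\beta_r=\Sigma^{-1}(g_r)$. Extend $\beta=(\beta_1,\dots,\beta_K)$ to a smooth function with compact support in $(0,\infty)$.

Unless stated otherwise, constants $C,c>0$ depend only on $\beta$ and $T$. We will choose, in this order, a small accuracy $\delta$, a finite list of image types, a small scale $\kappa$ and a large multiplicity $M$.

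\medskip\noindent\textbf{The target potential:}

Let $\ell_*(t)=8\sinh t$ for small $t$, and continue it by
\[
\ddot\ell_*=\ell_*+|\dot\beta|^2/\ell_* .
\]
The solution is convex and increasing, so it exists for all $t\ge0$ and satisfies $\ell_*(t)\ge8t$. Put $\theta_*(t)=\int_0^t\ell_*$. Define a smooth function $B$ by $B(\theta_*(t))=\beta(t)$, with $B=0$ on $(-\infty,0]$. For $p=(\theta,s)\in\R\times\R^K$, let
\[
V(p)=8+\int_0^\theta(1+|B'|^2)+B'(\theta)\cdot(s-B(\theta)).
\]
Along the path $p_*=(\theta_*,\beta)$ we have $\nabla V=(1,B')$ and $\frac{d}{dt}V(p_*)=\ell_*(1+|B'|^2)=\ddot\ell_*$. Therefore
\begin{equation}\label{target}
\dot\ell_*=V(p_*),\qquad \dot p_*=\ell_*\nabla V(p_*),\qquad \ell_*(0)=0,\quad p_*(0)=0 .
\end{equation}

Next let $\varphi(q)=q+2-2\cos q$. It increases between its critical points $q_-=-\pi/6$ and $q_+=7\pi/6$, by the amount $V_1=4\pi/3+2\sqrt3<8$. Since $V(p_*)\ge8$, there is a smooth, compactly supported $U\ge0$ with $V_1+U=V$ near $p_*([0,T])$. Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $(-\infty,1]$ and $\chi=1$ on $[2,\infty)$. Define
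\[
J_*(q,p)=\varphi(q)+\chi(q)U(p)+\chi(-q)U(-p).
\]
The last term vanishes for $q\ge-1$. Its purpose is to make $J_*-q$ an even function of $(q,p)$. Note that
\begin{equation}\label{gap}
J_*(0,p)=0,\qquad J_*(q_+,p)-J_*(q_-,p)=V_1+U(p).
\end{equation}
Let $C_0$ bound $1+|J_*|+|\nabla J_*|$ on $[-1,4]\times\R^{K+1}$. Put
\[
P=2+2C_0T(1+2C_0T),\qquad \Omega=[-1,4]\times\{|p|\le P\}.
\]

\medskip\noindent\textbf{The image types:}

\begin{lemma}\label{approx}
Let $O\subset\R^{K+2}$ be open and non-empty. Then $J_*$ lies in the closure in $C^2(\Omega)$ of the span of the functions $b\mapsto\psi(v\cdot b)$, $v\in O$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be a continuous linear functional on $C^2(\Omega)$ that annihilates these functions. Since $\psi''$ is the Gaussian density, $\psi$ is entire. Hence $v\mapsto\Lambda(\psi(v\cdot b))$ is real analytic. It vanishes on $O$, so it vanishes everywhere.

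Differentiating at $v=0$ gives $\psi^{(k)}(0)\Lambda(Q)=0$ for every monomial $Q$ of degree $k$. We have $\psi^{(k)}(0)\ne0$ for $k=1$ and for all even $k$. So $\Lambda$ annihilates linear functions and even polynomials. Every smooth even function is a $C^2(\Omega)$-limit of even polynomials: approximate it on a large centred ball and symmetrize. Thus $\Lambda(J_*)=0$, and the Hahn--Banach theorem finishes the proof.
\end{proof}

A \emph{type} $j$ consists of a non-zero rational number $c_j$ and a vector $(\alpha_j,a_j)\in\R\times\R^{K+1}$ with non-negative entries. Given a list of types and numbers $\nu_j>0$, put
\begin{equation}\label{J}
J(q,p)=\sum_jc_j\nu_j\left[\psi\Big(\frac{\alpha_jq+a_j\cdot p}{\nu_j}\Big)-\psi\Big(\frac{a_j\cdot p}{\nu_j}\Big)\right].
\end{equation}
Let $\mathbf e_r$ be the vector with $\mathbf e_r\cdot p=s_r$. For now take all $\nu_j=1$. We use two kinds of types.
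\begin{itemize}
\item \emph{Drivers.} Apply Lemma \ref{approx} with $O$ the set of vectors with positive entries at distance less than $\delta$ from $(0,\mathbf e_1)$. Subtract from the approximation its value at $q=0$, where $J_*$ vanishes. This gives finitely many types with $\|J-J_*\|_{C^2(\Omega)}<\delta/2$. Assign them to group $1$.
\item \emph{Followers.} For each $r$, add to group $r$ one type with vector $(\alpha,\mathbf e_r)$ and coefficient $c_{\rm f}>0$. First take $c_{\rm f}$ so large that the drivers account for at most a fraction $\varepsilon$ of $\sum_j|c_j|$. Then take $0<\alpha<\delta$ so small that the followers change $J$ by less than $\delta/2$ in $C^2(\Omega)$.
\end{itemize}
Whenever all $\nu_j$ are close enough to $1$, we now have
\begin{equation}\label{close}
\|J-J_*\|_{C^2(\Omega)}\le\delta,\qquad |(\alpha_j,a_j)-(0,\mathbf e_r)|\le\delta\quad\text{for each type $j$ in group $r$}.
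\end{equation}

\medskip\noindent\textbf{The dataset:}

Let $M$ be a multiple of the denominators of the $c_j$, and set $\lambda=1/(\sqrt2\,\kappa^2M)$. Besides the two label pixels, there are two \emph{switch} pixels, $K+1$ \emph{slow} pixels, and one \emph{private} pixel for each image. For each type $j$ and each $i\in\{1,2\}$, create a block of $M|c_j|$ images. Each has
\begin{itemize}[nosep]
\item the value $\kappa\alpha_j$ on switch pixel $i$;
\item the values $\kappa^2a_j$ on the slow pixels;
\item the value $(1-\lambda^2-\kappa^2\alpha_j^2-\kappa^4|a_j|^2)^{1/2}$ on its own private pixel;
\item the value $0$ elsewhere.
\end{itemize}
Their class is $i$ if $c_j>0$, and $3-i$ if $c_j<0$.

All samples are non-negative unit vectors, the classes have equal size, and the groups have the required sizes. From now on $\nu_j=(1-\kappa^2\alpha_j^2-\kappa^4|a_j|^2)^{1/2}$, so \eqref{close} holds for small $\kappa$.

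\medskip\noindent\textbf{Weight update:}

In this step $M\to\infty$, and constants may depend on everything except $M$. Consider one neuron under the flow $\dot w=X(w)$. Denote its label weights by $\omega_1,\omega_2$ and its private weights by $\xi_k$. Let $q_i$ be $\kappa$ times its weight on switch pixel $i$, let $p$ be $\kappa^2$ times its slow weights, and put $\ell=\kappa^2(\omega_1-\omega_2)/\sqrt2$.

Let $w^{\rm im}$ collect the weights other than $\omega_1,\omega_2$. For the image $u_k$, put $b_k=w^{\rm im}\cdot u_k$, and let $y_k=1$ for class $1$ and $y_k=-1$ for class $2$. The flow is exactly
\begin{equation}\label{exact}
\dot\omega_i=(-1)^{i-1}\lambda\sum_ky_k\,\sigma(b_k+\lambda\omega_i),\qquad
\dot w^{\rm im}=\lambda(\omega_1-\omega_2)\sum_ky_k\vartheta_ku_k .
\end{equation}
Here $\vartheta_k\in[0,1]$ is the difference quotient of $\sigma$ between $b_k+\lambda\omega_1$ and $b_k+\lambda\omega_2$. It equals $1_{b_k>0}$ when $|b_k|>\lambda\max_i|\omega_i|$.

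Let $\bar w$ collect the $K+5$ weights that are not private, and put
\[
Z=1+|\bar w(0)|+\frac1N\sum_k|\xi_k(0)|.
\]
Every moment of $Z$ is bounded uniformly in $M$. Since $\lambda N$ does not depend on $M$, Gr\"onwall's inequality applied to \eqref{exact} gives, on $[0,T]$,
\begin{equation}\label{frozen}
|\bar w|+|\dot{\bar w}|\le CZ,\qquad |\dot\xi_k|\le CZ/M .
\end{equation}

Realize all $M$ on one probability space, using one infinite Gaussian sequence for each block. Then $Z$ is almost surely bounded in $M$. Consider block $(j,i)$, and write $b=\alpha_jq_i+a_j\cdot p$. By \eqref{frozen}, the law of large numbers and the Glivenko--Cantelli theorem, the block averages of $\sigma(b_k+\lambda\omega_1)$ and $\sigma(b_k+\lambda\omega_2)$ are $\nu_j\psi(b/\nu_j)+o(1)$, and that of $\vartheta_k$ is $\Phi(b/\nu_j)+o(1)$. This holds almost surely and uniformly in $t$, because both limit theorems are uniform over bounded $b$.

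Substitute these averages in \eqref{exact}, and write $H=J(q_1,p)-J(q_2,p)$. Up to errors that are uniformly $o(1)$, we obtain the \emph{reduced system}
\begin{equation}\label{reduced}
\dot\ell=H,\qquad \dot q_1=\kappa^{-2}\ell J_q(q_1,p),\qquad \dot q_2=-\kappa^{-2}\ell J_q(q_2,p),\qquad \dot p=\ell\,\nabla_pH .
\end{equation}
The initial values are independent centred Gaussians. Their standard deviation is $\kappa$ for $q_1,q_2$, and $\kappa^2$ for $\ell$ and the entries of $p$.

The field in \eqref{reduced} is smooth, and it grows at most linearly because $\nabla J$ is bounded. By Gr\"onwall's inequality, $(\ell,q_1,q_2,p)$ converges in $C^1[0,T]$ to the solution of \eqref{reduced}, almost surely. By \eqref{frozen} it also converges in every moment.

\medskip\noindent\textbf{Solving the reduced system:}

\begin{lemma}\label{dyn}
Let $\delta$ be small, fix the types, and let $\kappa\to0$. There is an event $E$ of probability $1-o(1)$ on which the solution of \eqref{reduced} satisfies
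\begin{align*}
&|q_i|\le4,\qquad |p-p_*|\le C\delta &&\text{on }[0,T],\\
&|\dot q_i|\le C,\qquad |\dot p-\dot p_*|+\big||\ell|-\ell_*\big|\le C\delta,\qquad \operatorname{sign}(\ell)(q_1-q_2)\ge3 &&\text{on }[\sqrt\kappa,T].
\end{align*}
The complement of $E$ contributes $o(1)$, uniformly in $t$, to the second moments of all the variables and of their time derivatives.
\end{lemma}

\begin{proof}
Within $0.1$ of $q_+$ we have $\varphi''\le-1.5$, and within $0.1$ of $q_-$ we have $\varphi''\ge1.5$. Also $\chi'U\ge0$. For $\delta\le1/20$ and $|p|\le P$, \eqref{close} therefore gives
\begin{equation}\label{signs}
\begin{gathered}
J_q\ge0.1\ \text{ on }[q_-+0.1,\;q_+-0.1],\qquad J_q<0\ \text{ at }q_--0.1\text{ and at }q_++0.1,\\
J_{qq}\le-1\ \text{ if }|q-q_+|\le0.1,\qquad J_{qq}\ge1\ \text{ if }|q-q_-|\le0.1 .
\end{gathered}
\end{equation}
Use the fast time $\tau=t/\kappa$, with derivatives denoted by primes. Put $\hat\ell=\ell/\kappa$ and $Y=(\hat\ell,q_1,q_2,p)$. Then
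\begin{equation}\label{fast}
\hat\ell'=H,\qquad q_1'=\hat\ell J_q(q_1,p),\qquad q_2'=-\hat\ell J_q(q_2,p),\qquad p'=\kappa^2\hat\ell\,\nabla_pH .
\end{equation}

\emph{1. Large initial values.} Let $E_0$ be the event $|Y(0)|\le\kappa^{1/3}$. Its complement has probability at most $C\exp(-c\kappa^{-4/3})$. We always have $|Y'|\le C_1|Y|$, where $C_1$ depends on the types but not on $\kappa$. So $|Y|\le e^{C_1T/\kappa}|Y(0)|$. Since $4/3>1$, the complement of $E_0$ contributes $o(1)$ to the moments in question.

\emph{2. Confinement on $E_0$.} As long as both points $(q_i,p)$ lie in $\Omega$, we have $|\dot\ell|\le2C_0$ and $|\dot p|\le2C_0(1+2C_0T)$, so $|p|\le P-1$. Moreover,
\[
H'=\hat\ell\,\big(J_q(q_1,p)^2+J_q(q_2,p)^2+\kappa^2|\nabla_pH|^2\big).
\]
Hence $(\hat\ell H)'=H^2+\hat\ell H'$ is positive except at equilibria, and almost surely $Y(0)$ is not an equilibrium. There is thus a first phase with $\hat\ell H<0$, followed by a second phase with $\hat\ell H>0$. Either phase may be empty.

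Near the origin, $H$ has the sign of $q_1-q_2$. So in the first phase $|\hat\ell|$ decreases, and $q_1,q_2$ approach each other without crossing. All three stay in $[-\kappa^{1/3},\kappa^{1/3}]$.

In the second phase, $\hat\ell$ and $H$ have a common constant sign. The system and its initial law are invariant under
\begin{equation}\label{sym}
(\ell,q_1,q_2,p)\mapsto(-\ell,q_2,q_1,p),
\end{equation}
so we may assume that this sign is positive. Then $\hat\ell$ and $H$ are non-decreasing, and \eqref{signs} gives
\begin{equation}\label{trap}
-\kappa^{1/3}\le q_1\le q_++0.1,\qquad q_--0.1\le q_2\le\kappa^{1/3}.
\end{equation}
Hence on $E_0$ the points $(q_i,p)$ stay in $\Omega$ up to time $T$. In particular, $\ell,q_i,p,\dot\ell,\dot p$ are bounded by $C$, and $|\dot q_i|\le C\kappa^{-2}$.

\emph{3. Leaving the origin.} The linearization of \eqref{fast} at $0$ is a symmetric matrix with eigenvalues $\pm\sqrt2J_q(0,0)$ and $0$. The positive eigenvalue is simple and at least $1$. Its unit eigenvector $v$ has no $p$-component. By \eqref{close}, there is a constant $r_0\in(0,0.1)$ such that the Jacobian is within $1/10$ of this matrix, in operator norm, on the box $\mathcal B=\{\|Y\|_\infty\le r_0\}$.

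Let $\Delta$ be the difference of two solutions that stay in $\mathcal B$. Write $\Delta=\Delta_1v+\Delta_\perp$ with $\Delta_\perp\perp v$, and put $G=\Delta_1^2-|\Delta_\perp|^2$. While $G\ge0$ we have $|\Delta|^2\le2\Delta_1^2$, and so
\[
G'\ge2\Delta_1^2-\tfrac15|\Delta|^2\ge G .
\]
Consequently, on any line parallel to $v$, the initial points whose solutions stay in $\mathcal B$ until time $\tau$ form a set of diameter at most $Ce^{-\tau/2}$. The variable $Y(0)\cdot v$ is $\mathcal N(0,\kappa^2)$ and is independent of the orthogonal component. The probability of staying in $\mathcal B$ until $\tau=\frac12\kappa^{-1/2}$ is therefore at most $C\kappa^{-1}\exp(-\frac14\kappa^{-1/2})$.

Let $E$ be the event that $E_0$ holds and the solution leaves $\mathcal B$ before this time. By the bounds of step 2, $E_0\setminus E$ also contributes $o(1)$ to the moments.

\emph{4. The switch weights settle.} Work on $E$. In $\mathcal B$ we have $|p'|\le C\kappa^2$, so the exit does not occur through a coordinate of $p$. It therefore occurs in the second phase. At the exit, either $\hat\ell=r_0$, or $q_1-q_2\ge r_0/2$ by \eqref{trap}. In the latter case $H\ge r_0/20$. In both cases $\hat\ell\ge r_0/20$ from one unit of fast time later onwards.

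By \eqref{signs}, after a further bounded fast time, $q_1$ and $q_2$ are within $0.1$ of $q_+$ and $q_-$ respectively, and they stay there. Then $\zeta_i=J_q(q_i,p)$ satisfies
\[
\zeta_i'=\hat\ell\,\big(-|J_{qq}(q_i,p)|\,\zeta_i+\mathcal O(\kappa^2)\big),\qquad |J_{qq}|\ge1 .
\]
After a further fast time $C\log(1/\kappa)$, we have $|\zeta_i|\le C\kappa^2$ permanently. All this happens before $\tau=\kappa^{-1/2}$, that is, before $t=\sqrt\kappa$. From then on, \eqref{reduced} gives $|\dot q_i|\le C$. Also $|\varphi'(q_i)|\le2\delta$, so $|q_1-q_+|\le2\delta$ and $|q_2-q_-|\le2\delta$.

\emph{5. The slow weights follow the path.} For $t\le\sqrt\kappa$, the quantities $\ell,p,\ell_*,p_*$ are all $\mathcal O(\kappa^{1/3})$. For $t\ge\sqrt\kappa$, step 4 together with \eqref{gap} and \eqref{close} gives
\[
\dot\ell=V_1+U(p)+\mathcal O(\delta),\qquad \dot p=\ell\,\nabla U(p)+\mathcal O(\delta).
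\]
By \eqref{target}, the pair $(\ell_*,p_*)$ solves these equations without the error terms. Since $\ell$ and the derivatives of $U$ are bounded, Gr\"onwall's inequality gives the remaining estimates.
\end{proof}

\noindent\textbf{Change of the pre-activations:}

Let $x$ be a positive or negative sample from block $(j,i)$ in group $r$. By \eqref{frozen},
\[
z_t-z_0=\alpha_j\big(q_i(t)-q_i(0)\big)+a_j\cdot\big(p(t)-p(0)\big)+\mathcal O(Z/M),
\]
and the same relation holds for the time derivatives. Here the implied constant may depend on $\kappa$ and the types. Let $M\to\infty$, and apply Lemma \ref{dyn} and \eqref{close}. For small $\kappa$ and then large $M$, we obtain
\begin{equation}\label{bias}
\E\big(z_t-z_0-\beta_r(t)\big)^2\le C\delta^2\ \text{ on }[0,T],\qquad
\E\big(\dot z_t-\dot\beta_r(t)\big)^2\le C\delta^2\ \text{ on }[\varepsilon,T].
\end{equation}
The images in a block are exchangeable and the number of blocks is fixed, so one $M$ works for all samples.

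\medskip\noindent\textbf{Classification:}

Let $u_k$ be a follower of class $1$ in group $r$. Its expected goodness margin per neuron is
\[
\E\big[\sigma(b_k+\lambda\omega_1)^2-\sigma(b_k+\lambda\omega_2)^2\big]
=2\lambda\,\E\big[(\omega_1-\omega_2)\sigma(b_k)\big]+\mathcal O(\lambda^2),
\]
with an implied constant independent of $M$. The solution of \eqref{reduced} is independent of $\xi_k(0)$. So this margin, divided by $2\sqrt2\,\lambda\nu_j\kappa^{-2}$, converges uniformly in $t$ to $\E[\ell\,\psi((\alpha q_1+s_r)/\nu_j)]$ as $M\to\infty$. For class $2$ the limit is $-\E[\ell\,\psi((\alpha q_2+s_r)/\nu_j)]$. By the symmetry \eqref{sym}, both limits equal
\[
\frac12\,\E\left[\ell\left(\psi\Big(\frac{\alpha q_1+s_r}{\nu_j}\Big)-\psi\Big(\frac{\alpha q_2+s_r}{\nu_j}\Big)\right)\right].
\]
Take $\delta$ so small that $\ell_*-C\delta\ge\varepsilon$ on $[\varepsilon,T]$. Since $\psi'=\Phi>0$, Lemma \ref{dyn} shows that on $E$ the integrand is at least $c\alpha\varepsilon$ at these times. The complement of $E$ contributes $o(1)$ as $\kappa\to0$. Hence, for small $\kappa$ and then large $M$, the expected margin of every follower has a positive lower bound on $[\varepsilon,T]$.

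\medskip\noindent\textbf{Final step}

The dataset is now fixed, and we let $n\to\infty$. Followers make up at least a fraction $1-\varepsilon$ of the images, so (W) proves (c).

By (W), with probability tending to $1$ the bounds \eqref{bias} also hold, with a larger constant, for the neuron averages formed from $\hat z_t$ and $\hat d_t$. The signs of $\hat z_t$ and $z_0+\beta_r$ can differ only if
\[
|\hat z_t-z_0-\beta_r|>\sqrt\delta\qquad\text{or}\qquad|z_0+\beta_r|\le\sqrt\delta .
\]
The variable $z_0$ is standard Gaussian. By Markov's inequality and the Glivenko--Cantelli theorem, these cases cover at most a fraction $C\sqrt\delta$ of the neurons. By Cauchy--Schwarz and the law of large numbers, we therefore have, uniformly in $t$ and up to errors $C\sqrt\delta$,
\begin{align*}
\av{\sigma(\hat z_t)}&\approx\psi(\beta_r), & \av{\sigma(\hat z_t)^2}&\approx\psi_2(\beta_r) &&\text{on }[0,T],\\
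\av{\sigma(\hat z_t)\hat d_t}&\approx\dot\beta_r\,\psi(\beta_r), & \av{1_{\hat z_t>0}\,\hat d_t}&\approx\dot\beta_r\,\Phi(\beta_r) &&\text{on }[\varepsilon,T].
\end{align*}
Since $\psi_2(\beta_r)\ge c$, equations \eqref{SD} and \eqref{Sigma} give
\[
S_t=g_r(t)+\mathcal O(\sqrt\delta)\ \text{ on }[0,T],\qquad
D_t=\Sigma'(\beta_r)\dot\beta_r+\mathcal O(\sqrt\delta)=g_r'(t)+\mathcal O(\sqrt\delta)\ \text{ on }[\varepsilon,T].
\]
The second estimate also holds between updates, where it describes the derivative of $S$ along the interpolation. Integrating over one update gives the same estimate for $(S_{t+2\eta}-S_t)/(2\eta)$. The constants here do not depend on $\delta$, so a small enough $\delta$ proves (a) and (b).
\QED

\subsection{Proof of Corollary \ref{cor}}

Take $K\ge4/\varepsilon$ and
\[
g_r(t)=S_*+\frac1{4T}\int_0^t\Big(f(t')-\frac rK\Big)\,dt' .
\]
These functions take values in $(0,1)$. Apply Theorem \ref{t2} with a tolerance $\varepsilon'<\min\{1/(4TK),\,\varepsilon/(2K)\}$. By (b), all samples of group $r$ pass and become sparser if $r/K\le f(t)-1/K$. They all fail and become denser if $r/K\ge f(t)+1/K$. Each fraction in the statement is therefore within $2/K+K\varepsilon'\le\varepsilon$ of $f(t)$.
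\QED

\subsection{Proof of Theorem \ref{t3}}

\textbf{The lower bound:}

Let $d\le2N$ be the dimension of the span of the data, and let $R$ be the length of the projection of $w_0$ on this span. The flow is a positively homogeneous homeomorphism of the span. Hence $\sigma(z_t)=RF$, where $F\ge0$ is a non-zero continuous function of the direction of the projection. This direction is independent of $R$. By (W), the limiting sparsity is
\[
1-\frac{\E R\;\E F}{\sqrt{d\;\E F^2}}\ge1-\frac{\E R}{\sqrt d}.
\]
For the $\chi_d$ distribution, $\E R^3=(d+1)\E R$ and $\operatorname{Var}(R^2)=2d$. So $\operatorname{Cov}(R,R^2)=\E R$, and Cauchy--Schwarz gives $(\E R)^2\le2d\,(d-(\E R)^2)$. It follows that
\[
\frac{\E R}{\sqrt d}\le\sqrt{1-\frac1{2d+1}}\le1-\frac1{4d+2}\le1-\frac1{8N+2}.
\]

\medskip\noindent\textbf{The example:}

Take the standard basis $e_0,\dots,e_{2N}$ and a small $0<\rho\le1/(2N)$. Let
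\[
x_{+k}=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_k,\qquad x_{-k}=\sqrt\rho\,e_0+\sqrt{1-\rho}\,e_{N+k}.
\]
We work directly with the discrete updates, of step $s=2\eta\le1/2$, and write $w_i$ for the $i$th iterate. Constants $C$ now depend only on $N$. With $z_{\pm k}=w\cdot x_{\pm k}$ and $P_\pm=\sum_k\sigma(z_{\pm k})$, the update is
\[
z_{\pm k}\leftarrow z_{\pm k}\pm s(1-\rho)\sigma(z_{\pm k})+s\rho(P_+-P_-).
\]
Only the last term can change the negative parts $\sigma(-z_{\pm k})$.

If $P_+\ge P_-$, this inequality persists, because $P_+$ does not decrease and $P_-$ increases by at most $sN\rho(P_+-P_-)$. The negative parts then do not increase. While $P_+<P_-$, each update multiplies $P_-$ by at most $1-s(1-\rho)$. So each negative part increases by at most $\rho P_-(0)/(1-\rho)$ over the whole run.

Using $\sigma(z)=z+\sigma(-z)$, we can therefore write
\[
w_{i+1}=(I+sA)w_i+sf_i,\qquad A=\sum_k\big(x_{+k}x_{+k}^T-x_{-k}x_{-k}^T\big),
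\]
where $f_i=\sum_k[\sigma(-z_{+k})x_{+k}-\sigma(-z_{-k})x_{-k}]$ satisfies $|f_i|\le C|w_0|$ for all $i$.

The eigenvalues of $A$ are $0$, $\pm\mu$ with $\mu^2=(1-\rho)(1-\rho+2N\rho)$, and $\pm(1-\rho)$ with multiplicity $N-1$ each. The largest is $\mu$, and it is simple. Its unit eigenvector $v$ is a positive multiple of
\[
\sum_kx_{+k}-\frac{N\rho}{\mu+1-\rho+N\rho}\sum_kx_{-k},
\]
and $v\cdot x>0$ for every sample $x$. Since the $f_i$ are bounded,
\[
(1+s\mu)^{-i}w_i=av+o(1)|w_0|\quad\text{as }t=si\to\infty,\qquad
a=w_0\cdot v+\sum_{i\ge0}s(1+s\mu)^{-i-1}f_i\cdot v .
\]
For fixed $\rho$, the error is uniform in $s$ and $w_0$.

\medskip\noindent\textbf{Final step}

Let $\rho\to0$. Then $\mu\to1$ and $v\to N^{-1/2}(e_1+\dots+e_N)$. Also $|f_i-f_0|\le C\rho e^{Csi}|w_0|$, because only the term containing $P_+-P_-$ changes the negative parts. The weights $s(1+s\mu)^{-i-1}$ sum to $1/\mu$ and have exponential tails in $si$. Hence, uniformly in $s$ and $w_0$,
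\[
a=(w_0+f_0)\cdot v+o(1)|w_0|=a_0+o(1)|w_0|,\qquad a_0=\frac1{\sqrt N}\sum_{k=1}^N\sigma(w_0\cdot e_k)\ge0 .
\]

Given $\varepsilon'>0$, choose $\rho$ small and then $t_0$ large. For all $t\ge t_0$ and every sample $x$, the activation of each neuron, divided by the common factor $(1+s\mu)^i\,v\cdot x$, is within $\varepsilon'|w_0|$ of $a_0$. We have $\E a_0=\sqrt{N/(2\pi)}$ and $\E a_0^2=(N+\pi-1)/(2\pi)$. Apply the law of large numbers to $a_0$, $a_0^2$ and $|w_0|^2$, none of which depends on $t$. With probability tending to $1$,
\[
\sup_{t\ge t_0}S_t(x)\le1-\sqrt{\frac N{N+\pi-1}}+C\varepsilon'\le\frac{\pi-1}{2N}+C\varepsilon' .
\]
For small $\varepsilon'$ this is below $1.1/N$.
\QED

\section{Comparison with the Experimental Results}

We report no new experiments, and compare only with those of \citet{yang}.

\subsection{Theorem \ref{t1}}
Figure 1 of that paper finds that more than $99.98\%$ of MNIST images pass the test at initialization when the goodness is only decreased. Theorem \ref{t1} explains this in the wide limit, since its formula also holds without positive samples. Non-negative images have cosines in $[0,1]$, where $\mathcal K\ge0$. So $D_*(x)>0$ as soon as one image in the batch is neither equal nor orthogonal to $x$.

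\subsection{Theorem \ref{t2}}
Figure 3 of that paper plots the predicted and actual fractions of positive and negative samples that become sparser, and finds them mostly above one half. By Corollary \ref{cor}, this does not follow from the update rule and the two-pixel construction of negative samples. On other datasets, all four curves follow any continuous function from $[0,T]$ to $[0,1]$ after an arbitrarily short initial interval.

\end{document}
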